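# The Breakdown Point of 1-bit Compressive Sensing with Generative Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1-bit compressive sensing with a generative prior, a signal produced by an $L$-Lipschitz model with $k$ inputs in a ball of radius $r$ is estimated from the signs of linear measurements. When an adversary flips a fraction $\tau$ of the signs, the known guarantee ceases to give a positively correlated estimate at $\tau=\frac14$. We show that this is the true limit only for decoders confined to the range of the model. For general decoders, the limit is exactly $\frac13$. At $\tau=\frac13-\delta$, we prove that $O\big(\frac k\delta\log\frac{Lr}{\delta}\big)$ Gaussian measurements give correlation $\sqrt\delta$, and that no measurement matrix improves on this number by more than a factor $O(\log\frac1\delta)$. For all $\tau$ in an interval ending at $\frac13$, we find that the optimal correlation under Gaussian measurements is exactly $\sqrt{1-\frac43\sin^2\pi\tau}$. Finally, for every $\tau<\frac12$, a list whose size does not depend on the model attains half of the known error bound, which is optimal.

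## I. Introduction

In 1-bit compressive sensing (CS) [1], a unit vector $\mathbf x$ is observed through $\mathrm{sign}(\mathbf{Ax})$. Following the use of generative models as priors for linear measurements [2], Liu, Gomes, Tiwari and Scarlett [3] studied the case in which $\mathbf x$ lies in the range of a Lipschitz map. They proved that Gaussian measurements form a binary stable embedding of this range. They deduced that, after a fraction $\tau$ of adversarial flips, any point of the range that fits the data as well as the truth has normalized angular error at most about $2\tau$.

At $\tau=\frac14$, this error is a right angle, which is what a blind guess achieves in high dimension. At $\tau=\frac12$, the adversary can confuse $\mathbf x$ with $-\mathbf x$. We ask where recovery actually becomes impossible: *what fraction of adversarial flips still permits an estimate positively correlated with the signal, and how many measurements are needed to approach that fraction?* We call this fraction, taken in the worst case over generative models, the breakdown point.

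### A. Related Work

**Adversarial flips in 1-bit CS:** The argument giving the bound $2\tau$ goes back to the sparse setting [4]. Tractable methods that tolerate adversarial flips are analyzed in [5]–[9]. Their error bounds, such as $O(\tau)$ in [6] and $O(\tau\sqrt{\log(1/\tau)})$ in [8], have large or unspecified constants and are informative for small $\tau$. We know of no earlier uniform guarantee for $\tau\ge\frac14$.

**Related thresholds and tools:** The Tukey median of a symmetric distribution has breakdown point $\frac13$ or $\frac14$, depending on the corruption model [10], [11]. These results concern one particular location estimator, whereas our threshold applies to all matrices and decoders. The benefit of leaving the model class has an analog in density estimation [12]. Our decoder is the Chebyshev center of optimal recovery [13]. Its first analysis combines the proofs of Jung's theorem [14] and the Johnson bound [15] through a trigonometric ratio familiar from [16]. The reduction to a small subspace in Section IV is similar in spirit to [17].

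### B. Contributions

- In Section II, we show that every sufficiently accurate binary stable embedding tolerates any $\tau<\frac13$. At $\tau=\frac14$ it gives correlation nearly $\frac12$, and for small $\tau$ the error drops from $2\tau$ to about $\sqrt2\,\tau$. Decoders confined to the range cannot improve on $2\tau$.
- In Section III-A, we determine the exact optimal correlation for Gaussian measurements near $\tau=\frac13$. The number of measurements grows as $1/\delta$, whereas the embedding property alone leads to $1/\delta^2$.
- In Section III-B, we give a near-matching lower bound for arbitrary matrices. In particular, none of them tolerates $\tau=\frac13$.
- In Section IV, we show that the optimal error for lists of bounded size is $\tau$, for every $\tau<\frac12$.

### C. Notation

Let $G:B_2^k(r)\to\mathcal S^{n-1}$ be an $L$-Lipschitz map from the Euclidean ball of radius $r$ to the unit sphere, with $Lr\ge2$, and let $\mathcal K$ be its range. For $\mathbf A\in\mathbb R^{m\times n}$, put $\Phi(\mathbf x)=\mathrm{sign}(\mathbf{Ax})$, with $\mathrm{sign}(0)=1$. We call $\mathbf A$ Gaussian if its entries are i.i.d. $\mathcal N(0,1)$. Norms are Euclidean. The geodesic distance is $\mathrm d_{\rm S}(\mathbf x,\mathbf s)=\frac1\pi\arccos\langle\mathbf x,\mathbf s\rangle$, and $\mathrm d_{\rm H}$ is the Hamming distance divided by $m$.

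We write $\sigma_{\mathbf x}=\mathrm{sign}\langle\mathbf a,\mathbf x\rangle$. The vector $\mathbf a$ is standard Gaussian under $\mathbb P$, and is a uniformly chosen row of $\mathbf A$ under $\mathbb P_m$. Thus $\mathbb P(\sigma_{\mathbf x}\ne\sigma_{\mathbf s})=\mathrm d_{\rm S}(\mathbf x,\mathbf s)$. Implied constants are absolute, and are sufficiently large in hypotheses of the form $m=\Omega(\cdot)$. For $\tau\le\frac13$, we define
$$\gamma_\tau:=\sqrt{1-\tfrac43\sin^2\pi\tau}.$$
This is the norm of the average of three unit vectors with pairwise geodesic distance $2\tau$.

## II. Decoding from a Binary Stable Embedding

The decoder knows $G$, $\mathbf A$ and $\tau$. It receives any $\mathbf b\in\{-1,1\}^m$ with $\mathrm d_{\rm H}(\mathbf b,\Phi(\mathbf x))\le\tau$, where $\mathbf x\in\mathcal K$, and outputs a unit vector $\hat{\mathbf x}$. Define
$$S=S_\tau(\mathbf b):=\{\mathbf s\in\mathcal K:\mathrm d_{\rm H}(\mathbf b,\Phi(\mathbf s))\le\tau\},\qquad \gamma(S):=\mathrm{dist}(\mathbf 0,\mathrm{conv}\,S).$$
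We only consider vectors $\mathbf b$ for which $S$ is nonempty.

Let $\mathbf v$ be the point of least norm in the closed convex hull of $S$. When $\mathbf v\neq\mathbf 0$, the *center decoder* outputs $\hat{\mathbf x}=\mathbf v/\|\mathbf v\|$. Since $\langle\mathbf v,\mathbf s-\mathbf v\rangle\ge0$ for all $\mathbf s\in S$, it satisfies
$$\langle\hat{\mathbf x},\mathbf x\rangle\ge\gamma(S).\tag{1}$$

**Definition 1** ([3], [4]). A map $\Phi:\mathcal K\to\{-1,1\}^m$ is a binary $\epsilon$-stable embedding (B$\epsilon$SE) if $|\mathrm d_{\rm H}(\Phi(\mathbf x),\Phi(\mathbf s))-\mathrm d_{\rm S}(\mathbf x,\mathbf s)|\le\epsilon$ for all $\mathbf x,\mathbf s\in\mathcal K$.

We use the standard fact that $\mathcal K$ has an $\epsilon$-net of size at most $(4Lr/\epsilon)^k$, together with the following.

**Lemma 1** ([3, Cor. 2 and Thm. 3]). *Let $\mathbf A$ be Gaussian and $\epsilon\in(0,1)$.*

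*(i) If $m=\Omega\big(\frac k\epsilon\log\frac{Lr}{\epsilon^2}\big)$, then with probability $1-e^{-\Omega(\epsilon m)}$, all $\mathbf x,\mathbf s\in\mathcal K$ with $\|\mathbf x-\mathbf s\|\le\epsilon$ satisfy $\mathrm d_{\rm H}(\Phi(\mathbf x),\Phi(\mathbf s))=O(\epsilon)$.*

*(ii) If $m=\Omega\big(\frac k{\epsilon^2}\log\frac{Lr}\epsilon\big)$, then $\Phi$ is a B$\epsilon$SE with probability $1-e^{-\Omega(\epsilon^2m)}$.*

### A. Upper Bound

**Theorem 1.** *Let $\Phi$ be any B$\epsilon$SE and let $0<\tau\le\frac13$. Then for every $\mathbf b$,*
$$\sqrt{1-\gamma(S)^2}\le\rho:=\sqrt{2(1-\tau)}\,\sin\pi\tau+\frac{\pi\epsilon}{\sqrt2}.$$
*If $\rho<1$, the center decoder therefore satisfies $\mathrm d_{\rm S}(\mathbf x,\hat{\mathbf x})\le\frac1\pi\arcsin\rho$. Moreover, for $\tau=\frac13-\delta$,*
$$2(1-\tau)\sin^2\pi\tau\le1-\tfrac32\delta.\tag{2}$$

*Proof.* Let $\mathbf s,\mathbf s'$ be independent samples from a finitely supported distribution on $S$ with mean $\mathbf v$. Let $D=\mathrm d_{\rm H}(\Phi(\mathbf s),\Phi(\mathbf s'))$, and let $u_i$ be the probability that $\Phi(\mathbf s)_i\ne b_i$. The average of the $u_i$ is at most $\tau$. The triangle inequality and concavity give
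$$D\le2\tau,\qquad \mathbb ED=\frac2m\sum_{i=1}^mu_i(1-u_i)\le2\tau(1-\tau).\tag{3}$$

The function $t\mapsto(1-\cos\pi t)/t$ is strictly increasing on $(0,\frac23]$, with final value $\frac94$. Indeed, its derivative has the sign of $\pi t-\tan\frac{\pi t}2$, which is concave, vanishes at $0$, and is positive at $\frac23$. By (3),
$$2\,\mathbb E\sin^2\frac{\pi D}2=\mathbb E(1-\cos\pi D)\le\frac{1-\cos2\pi\tau}{2\tau}\cdot2\tau(1-\tau)=2(1-\tau)\sin^2\pi\tau.\tag{4}$$
We also have $1-\|\mathbf v\|^2=2\,\mathbb E\sin^2\big(\frac\pi2\mathrm d_{\rm S}(\mathbf s,\mathbf s')\big)$. Replacing $\mathrm d_{\rm S}$ by $D$ changes the sine by at most $\pi\epsilon/2$, so Minkowski's inequality proves the first claim.

The right side of (4) is at most $\frac92\tau(1-\tau)=1-\frac32\delta-\frac92\delta^2$, which proves (2). ∎

**Remark 1.** This proof applies to any signal set, including sparse vectors. In that generality it is sharp whenever $\tau=1/N$ for an integer $N\ge3$. Take $N$ unit vectors with pairwise geodesic distance $2/N$, map the $j$-th to the word of length $N$ whose only $-1$ is in position $j$, and let $\mathbf b$ be all ones. Equality then holds with $\epsilon=0$.

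### B. Lower Bounds for Gaussian Measurements

The center decoder generally outputs a point outside $\mathcal K$. The first part of the next result shows that this is necessary.

**Proposition 1.** *Let $k\ge2$, $Lr\ge\pi$ and $0<\epsilon<\tau\le\frac13$, and let $\mathbf A$ be Gaussian. Each of the following holds for some $L$-Lipschitz model with probability at least $1-3e^{-2\epsilon^2m}$.*

*(i) Every decoder with outputs in $\mathcal K$ has $\mathrm d_{\rm S}(\mathbf x,\hat{\mathbf x})\ge2(\tau-\epsilon)$ for some admissible $(\mathbf x,\mathbf b)$.*

*(ii) Every decoder has $\langle\hat{\mathbf x},\mathbf x\rangle\le\gamma_{\tau-\epsilon}$ for some admissible $(\mathbf x,\mathbf b)$.*

*Proof.* (i) Let $\alpha=\pi(\tau-\epsilon)$ and $\mathcal K=\{(\cos\theta,\sin\theta):\alpha\le\theta\le2\pi-\alpha\}$. By Hoeffding's inequality, $\mathbf b=\Phi((1,0))$ is admissible for both endpoints of this arc. Every point of the arc makes an angle of at least $\min\{2\alpha,\pi-\alpha\}=2\alpha$ with one of them.

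(ii) The *sphere model*
$$G(\mathbf z)=\Big(\sin\big(\tfrac{\pi\|\mathbf z\|}r\big)\tfrac{\mathbf z}{\|\mathbf z\|},\ \cos\tfrac{\pi\|\mathbf z\|}r\Big)\tag{5}$$
is $\frac\pi r$-Lipschitz and has range $\mathcal S^k$. Take $\mathbf x_1,\mathbf x_2,\mathbf x_3$ with pairwise geodesic distance $2(\tau-\epsilon)$, and let $\mathbf b$ be the coordinatewise majority of their words. Each $\sigma_{\mathbf x_j}$ differs from the majority with probability $\tau-\epsilon$. By Hoeffding's inequality, $\mathbf b$ is admissible for all three signals. Finally, $\min_j\langle\hat{\mathbf x},\mathbf x_j\rangle\le\frac13\|\sum_j\mathbf x_j\|=\gamma_{\tau-\epsilon}$. ∎

## III. Sample Complexity Near the Breakdown Point

Throughout this section, $\tau=\frac13-\delta$. Theorem 1 requires $\epsilon=O(\delta)$, for which Lemma 1 uses on the order of $\delta^{-2}k\log\frac{Lr}\delta$ measurements. Its correlation also falls short of $\gamma_\tau$. We now remove both losses.

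### A. Upper Bound

**Theorem 2.** *There is an absolute constant $\delta_0>0$ such that the following holds for all $\delta\in(0,\delta_0]$ and $\epsilon\in(0,1)$. If $\mathbf A$ is Gaussian and $m=\Omega\big(\frac k{\epsilon^2\delta}\log\frac{Lr}{\epsilon\delta}\big)$, then with probability $1-e^{-\Omega(\epsilon^2\delta m)}$, the center decoder satisfies*
$$\langle\hat{\mathbf x},\mathbf x\rangle\ge\sqrt{1-\epsilon}\;\gamma_\tau\ge\sqrt{3(1-\epsilon)\delta}$$
*for all $\mathbf x\in\mathcal K$ and all $\mathbf b$ with $\mathrm d_{\rm H}(\mathbf b,\Phi(\mathbf x))\le\tau$.*

By Proposition 1(ii), for each fixed $\tau\in[\frac13-\delta_0,\frac13)$, the optimal worst-case correlation as $m\to\infty$ is exactly $\gamma_\tau$. In this interval, the adversary gains nothing by confusing more than three signals, however large $k$ and $n$ are.

**Corollary 1.** *Let $\delta\in(0,\frac13)$. If $\mathbf A$ is Gaussian and $m=\Omega\big(\frac k\delta\log\frac{Lr}\delta\big)$, then with probability $1-e^{-\Omega(\delta m)}$, the center decoder satisfies $\langle\hat{\mathbf x},\mathbf x\rangle\ge\sqrt\delta$ for all admissible $(\mathbf x,\mathbf b)$.*

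*Proof.* For $\delta\le\delta_0$, apply Theorem 2 with $\epsilon=\frac12$. Otherwise, apply Lemma 1(ii) and Theorem 1 with $\epsilon=\delta_0/10$, which gives $\rho\le\sqrt{1-3\delta/2}+\delta/4\le\sqrt{1-\delta}$. ∎

#### Proof Outline for Theorem 2

The full proof is in Appendix A, and has three steps.

1. If $\gamma(S)$ is small, then (4) is nearly an equality. This forces $S$ into three small clusters around signals $\mathbf x_1,\mathbf x_2,\mathbf x_3$ with sum close to zero.
2. Every measurement that splits these three signals costs the adversary a flip for at least one of them. Hence a fraction of at least $3\delta$ of the measurements gives all three the same sign. This is a rare event, so its probability is estimated accurately at the rate $1/\delta$. That probability is nearly proportional to the squared distance from the origin to the plane of the three signals.
3. Spreading out a cluster could bring $\mathrm{conv}\,S$ closer to the origin. An inequality for four signals shows that the extra flips required outweigh this gain.

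### B. Lower Bound

The next result allows $\mathbf A$ to be designed with full knowledge of $G$.

**Theorem 3.** *Let $k\ge26$ and $\gamma\in(0,\frac12)$, and let $Lr$ exceed a sufficiently large absolute constant. There is an $L$-Lipschitz model on $B_2^k(r)$ with the following property. If $\tau\ge\frac14$, and some matrix and decoder achieve $\langle\hat{\mathbf x},\mathbf x\rangle\ge\gamma$ for all admissible $(\mathbf x,\mathbf b)$, then*
$$\Big(\frac13-\tau\Big)m=\Omega\Big(k\,\frac{\log(Lr/\gamma)}{\log(1/\gamma)}\Big).$$
*For the sphere model (5), the conclusion $(\frac13-\tau)m\ge k/16$ holds for every $\gamma>0$.*

The proof is in Appendix B. Given $\mathbf A$, we find a curve in the range that is close to a great circle but avoids many of the hyperplanes. We then trisect the crossings of the remaining hyperplanes.

**Remark 2.** Corollary 1 and Theorem 3 show that the breakdown point is exactly $\frac13$. With $\gamma=\sqrt\delta$, the two sample complexity bounds agree up to a factor $O(\log\frac1\delta)$, uniformly in $k$ and $Lr$. For decoders confined to the range, Proposition 1(i) and [3, Cor. 3] show that the breakdown point under Gaussian measurements is $\frac14$.

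## IV. List Decoding

Beyond $\tau=\frac13$, the decoder can still return a short list of candidates.

**Theorem 4.** *Let $\tau,\epsilon>0$ with $\tau+\epsilon<\frac12$. If $\mathbf A$ is Gaussian and $m=\Omega\big(\frac k{\epsilon^4}\log\frac{Lr}\epsilon\big)$, then the following holds with probability $1-e^{-\Omega(\epsilon^2m)}$. For every $\mathbf b$, there is a list of at most $(3/\epsilon)^{1/\epsilon^2}$ unit vectors such that every $\mathbf x\in S_\tau(\mathbf b)$ is within geodesic distance $\tau+2\epsilon$ of one of them.*

*Proof.* Let $N=\lfloor\epsilon^{-2}\rfloor+1$. For $\mathbf x_1,\dots,\mathbf x_N\in\mathcal K$, put $Z=\frac1N\sum_j\sigma_{\mathbf x_j}$. Apply Hoeffding's inequality to all $N$-tuples from a $c\epsilon$-net, with $c$ a small constant, and extend to $\mathcal K$ by Lemma 1(i). With the stated probability, $\mathbb E_m|Z|\le\mathbb E|Z|+\epsilon$ for all tuples. If the tuple lies in $S$, correlating $Z$ with $\mathbf b$ gives $\mathbb E_m|Z|\ge1-2\tau$. Hence
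$$\mathbb E|Z|\ge1-2\tau-\epsilon.\tag{6}$$

Starting from $V_0=\{\mathbf 0\}$, repeatedly choose $\mathbf x_j\in S$ whose angle $\theta_j$ with $V_{j-1}$ exceeds $\pi(\tau+\epsilon)$, and put $V_j=\mathrm{span}(\mathbf x_1,\dots,\mathbf x_j)$. Here $\theta_1=\pi/2$. Suppose that this continues for $N$ steps.

Let $M_j$ be the conditional expectation of $\sigma_{\mathbf x_j}$ given the projection of $\mathbf a$ onto $V_{j-1}$. It has the sign of $\langle\mathbf a,\mathbf p_j\rangle$, where $\mathbf p_j$ is the projection of $\mathbf x_j$ onto $V_{j-1}$, and it vanishes if $\mathbf p_j=\mathbf 0$. Thus $\mathbb E|M_j|=\mathbb E\,\sigma_{\mathbf x_j}\sigma_{\mathbf p_j}=1-2\theta_j/\pi$. The variables $\sigma_{\mathbf x_j}-M_j$ are martingale differences with second moment at most one, so
$$\mathbb E|Z|\le1-2\tau-2\epsilon+N^{-1/2}.$$
This contradicts (6).

Therefore all of $S$ is within angle $\pi(\tau+\epsilon)$ of a subspace of dimension at most $\epsilon^{-2}$. An $\epsilon$-net of the unit sphere of that subspace is the required list. ∎

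**Remark 3.** The radius $\tau$ is optimal for lists whose size does not grow with $k$. Take the sphere model, a B$\epsilon$SE $\Phi$ with $\epsilon<\tau$, and $\mathbf b=\Phi(\mathbf s)$. A list of fewer than $k$ vectors leaves a direction orthogonal to both the list and $\mathbf s$. Rotating $\mathbf s$ by $\pi(\tau-\epsilon)$ in that direction gives a point of $S$ at geodesic distance at least $\tau-\epsilon$ from the list.

## V. Conclusion

Under adversarial flips, Gaussian 1-bit CS with a generative prior breaks down at $\frac14$ for decoders confined to the range, at $\frac13$ for general decoders, and at $\frac12$ for list decoders. No choice of matrix improves the threshold $\frac13$.

We have established the exact correlation $\gamma_\tau$ only for $\tau\ge\frac13-\delta_0$, and have not computed $\delta_0$. For smaller $\tau$, our bounds place the sine of the optimal angular error between $\frac2{\sqrt3}\sin\pi\tau$ and $\sqrt{2(1-\tau)}\sin\pi\tau$. We conjecture that the former is always correct. Our results are information-theoretic, and it is open whether an efficient decoder can match Corollary 1.

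## Appendix A: Proof of Theorem 2 (Upper Bound Near the Breakdown Point)

### A. Auxiliary Results

**Lemma 2.** *Let $\xi\in(0,1)$, let $\mathbf A$ be Gaussian, and let $m=\Omega\big(\frac k\xi\log\frac{Lr}\xi\big)$. With probability $1-e^{-\Omega(\xi m)}$, every event $E$ determined by the signs of at most four signals in $\mathcal K$ satisfies*
$$|\mathbb P_m(E)-\mathbb P(E)|\le\sqrt{\xi\,\mathbb P(E)}+\xi.$$
*In particular, $\Phi$ is a binary $2\sqrt\xi$-stable embedding.*

*Proof.* Let $\xi'=c\xi$. For a fixed event, Bernstein's inequality bounds the deviation by $\sqrt{2\xi'\mathbb P(E)}+\xi'$, except with probability $2e^{-\xi'm}$. Take a union bound over the at most $2^{16}(4Lr/\xi')^{4k}$ events defined by points of a $\xi'$-net. Moving four signals to the net changes $\mathbb P(E)$ by $O(\xi')$, and changes $\mathbb P_m(E)$ by $O(\xi')$ by Lemma 1(i). The claim follows for small $c$. ∎

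**Lemma 3.** *For every $\eta>0$, there is $\zeta>0$, depending only on $\eta$, with the following property. If $\Phi$ is a binary $\zeta$-stable embedding, $\tau\le\frac13$, and $\gamma(S)<\zeta$, then there are $\mathbf x_1,\mathbf x_2,\mathbf x_3\in S$ with $\|\mathbf x_1+\mathbf x_2+\mathbf x_3\|\le\eta$ and $\min_j\|\mathbf y-\mathbf x_j\|\le\eta$ for all $\mathbf y\in S$.*

*Proof.* Here $o(1)$ denotes a quantity bounded by a function of $\zeta$ alone that vanishes as $\zeta\to0$. Let $\Delta(t)=\frac94t-1+\cos\pi t$. By the monotonicity used in (4), $\Delta$ vanishes at $0$ and $\frac23$ and is positive in between.

Choose a finitely supported distribution on $S$ whose mean has norm below $\zeta$, and define $D$ as in (3). Then $D\le\frac23$, $\mathbb ED\le\frac49$ and $\mathbb E\cos\pi D=o(1)$. Hence
$$0\le\mathbb E\Delta(D)=\tfrac94\mathbb ED-1+o(1)\le o(1).$$
It follows that $\mathbb ED=\frac49-o(1)$. By Markov's inequality, $D$ is within $o(1)$ of $\{0,\frac23\}$ with probability $1-o(1)$. So $D\ge\frac23-o(1)$ with probability $\frac23-o(1)$.

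In a triangle-free graph, two i.i.d. random vertices are adjacent with probability at most $\frac12$ [18]. Thus there are $\mathbf x_1,\mathbf x_2,\mathbf x_3\in S$ whose words have pairwise distance $\frac23-o(1)$. Their pairwise inner products are $-\frac12+o(1)$, so their sum has norm $o(1)$.

Now let $\mathbf y\in S$ and $D_j=\mathrm d_{\rm H}(\Phi(\mathbf y),\Phi(\mathbf x_j))\le\frac23$. Let $n_i$ be the number of $j$ with $\Phi(\mathbf x_j)_i\ne b_i$. The fraction of coordinates on which the three words do not all agree is half the sum of their pairwise distances, namely $1-o(1)$. On these coordinates, $n_i\ge1$.

Coordinate $i$ contributes $n_i$ to $m\sum_jD_j$ if $\Phi(\mathbf y)_i=b_i$, and $3-n_i$ otherwise. Since $3-n_i\le n_i+1$ for $n_i\ge1$,
$$\textstyle\sum_jD_j\le3\tau+\tau+o(1)\le\frac43+o(1).\tag{7}$$
Also, $\sum_j\cos\pi D_j=\langle\mathbf y,\sum_j\mathbf x_j\rangle+o(1)=o(1)$. Therefore $\sum_j\Delta(D_j)\le o(1)$, and each $D_j$ is within $o(1)$ of $\{0,\frac23\}$. By (7), some $D_j$ is $o(1)$, and then $\|\mathbf y-\mathbf x_j\|=o(1)$. ∎

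**Lemma 4.** *Let $\eta$ be a sufficiently small absolute constant. If unit vectors satisfy $\|\mathbf x_1+\mathbf x_2+\mathbf x_3\|\le\eta$ and $\|\mathbf y-\mathbf x_3\|\le\eta$, then*
$$\mathbb P(\sigma_{\mathbf x_1}=\sigma_{\mathbf x_2},\ \sigma_{\mathbf x_3}\ne\sigma_{\mathbf y})\le\tfrac14\mathrm d_{\rm S}(\mathbf x_3,\mathbf y).$$

*Proof.* Write $\mathbf y=\cos\theta\,\mathbf x_3+\sin\theta\,\mathbf w$, with $\mathbf w\perp\mathbf x_3$ a unit vector and $\theta=\pi\mathrm d_{\rm S}(\mathbf x_3,\mathbf y)$. Let $\mathbf p_\pm$ be the projection of $\mathbf x_1\pm\mathbf x_2$ onto $\mathbf x_3^\perp$. Then $\|\mathbf p_+\|\le\eta$ and $\|\mathbf p_-\|=\sqrt3+O(\eta)$.

The event in the statement implies
$$|\langle\mathbf a,\mathbf x_3\rangle|\le\tan\theta\,|\langle\mathbf a,\mathbf w\rangle|\quad\text{and}\quad|\langle\mathbf a,\mathbf x_1-\mathbf x_2\rangle|\le|\langle\mathbf a,\mathbf x_1+\mathbf x_2\rangle|.$$
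Together these imply the event
$$H=\big\{|\langle\mathbf a,\mathbf p_-\rangle|\le|\langle\mathbf a,\mathbf p_+\rangle|+4\tan\theta\,|\langle\mathbf a,\mathbf w\rangle|\big\},$$
whose probability tends to zero uniformly as $\eta\to0$. The variable $\langle\mathbf a,\mathbf x_3\rangle$ has density below $\frac12$ and is independent of $(\mathbf 1_H,\langle\mathbf a,\mathbf w\rangle)$. Hence the probability in question is at most
$$\tan\theta\;\mathbb E\big[\mathbf 1_H|\langle\mathbf a,\mathbf w\rangle|\big]\le\tan\theta\sqrt{\mathbb P(H)}\le\frac\theta{4\pi}$$
for small $\eta$. ∎

**Lemma 5.** *There are a ball $U$ around $(\frac23,\frac23,\frac23)$ and a Lipschitz function $F\ge1$ on $U$ with the following property. Let three unit vectors have pairwise geodesic distances $\mathbf t=(t_1,t_2,t_3)\in U$. Let $q$ be the probability that their signs all agree, and let $h$ be the distance from the origin to their affine hull. Then*
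$$q=1-\tfrac12(t_1+t_2+t_3),\qquad h^2=qF(\mathbf t).$$

*Proof.* Three signs that do not all agree contain exactly two disagreeing pairs, which gives the formula for $q$.

Put $s=\frac\pi2\sum_jt_j=\pi(1-q)$. The Gram determinant of the three vectors is
$$\textstyle1-\sum_j\cos^2\pi t_j+2\prod_j\cos\pi t_j=4\sin s\prod_j\sin(s-\pi t_j).$$
It also equals $4h^2T^2$, where $T$ is the area of the flat triangle with sides $2\sin\frac{\pi t_j}2$. Thus
$$F(\mathbf t)=\frac{\sin\pi q}q\cdot\frac{\prod_j\sin(s-\pi t_j)}{T^2}.$$
This function is smooth near $(\frac23,\frac23,\frac23)$, where its value is $\frac{2\pi}{3\sqrt3}>1$. ∎

For small $\delta$, applying Lemma 5 to an equilateral triangle gives
$$\gamma_\tau^2=3\delta\,F(2\tau,2\tau,2\tau)\ge3\delta.\tag{8}$$

### B. Completing the Proof

Fix $\eta\le\frac3{40\pi}$ small enough for Lemma 4, and small enough that $\|\mathbf x_1+\mathbf x_2+\mathbf x_3\|\le\eta$ implies $\mathbf t\in U$. Take $\zeta$ from Lemma 3. Set $\xi=\epsilon^2\delta/10$, and work on the event of Lemma 2. For small $\delta_0$, we have $2\sqrt\xi\le\zeta$, $\gamma_\tau\le\zeta$ and $(2\tau,2\tau,2\tau)\in U$.

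By (1) and (8), it suffices to show that $\gamma(S)^2\ge(1-\epsilon)\gamma_\tau^2$. This is immediate if $\gamma(S)\ge\zeta$. Otherwise, take $\mathbf x_1,\mathbf x_2,\mathbf x_3$ from Lemma 3, with $\mathbf t,q,h$ as in Lemma 5. Define the cluster radius
$$\varrho:=\sup_{\mathbf y\in S}\min_j\mathrm d_{\rm S}(\mathbf y,\mathbf x_j).$$

*An inequality for four signals.* Fix $\mathbf y\in S$. By symmetry, assume that it is closest to $\mathbf x_3$, and put $u=\mathrm d_{\rm S}(\mathbf x_3,\mathbf y)$. Writing $\sigma_j=\sigma_{\mathbf x_j}$, define
$$Q=\{\sigma_1=\sigma_2=\sigma_3\},\quad E_+=\{\sigma_1\ne\sigma_2,\ \sigma_3\ne\sigma_{\mathbf y}\},\quad E_-=\{\sigma_1=\sigma_2,\ \sigma_3\ne\sigma_{\mathbf y}\}.$$
For either sign $\beta$,
$$2\cdot\mathbf 1_{\sigma_1\ne\beta}+2\cdot\mathbf 1_{\sigma_2\ne\beta}+\mathbf 1_{\sigma_3\ne\beta}+\mathbf 1_{\sigma_{\mathbf y}\ne\beta}\ \ge\ 2-2\cdot\mathbf 1_Q+\mathbf 1_{E_+}-\mathbf 1_{E_-}.\tag{9}$$
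There are three cases to check:

- If $\sigma_1\ne\sigma_2$, the left side is at least $2+\mathbf 1_{E_+}$.
- If $\sigma_1=\sigma_2\ne\beta$, it is at least $4$.
- If $\sigma_1=\sigma_2=\beta$, it equals $2-2\cdot\mathbf 1_Q$ when $\sigma_3=\sigma_{\mathbf y}$, and equals $1$ otherwise.

Average (9) over the rows of $\mathbf A$, with $\beta=b_i$ in row $i$. All four signals lie in $S$, so the left side averages to at most $6\tau=2-6\delta$. Hence
$$2\,\mathbb P_m(Q)\ge6\delta+\mathbb P_m(E_+)-\mathbb P_m(E_-).$$
We have $\mathbb P(E_+)+\mathbb P(E_-)=u$, and $\mathbb P(E_-)\le u/4$ by Lemma 4. By Lemma 2,
$$\mathbb P_m(E_+)-\mathbb P_m(E_-)\ge\frac u2-2\sqrt{\xi u}-2\xi\ge\frac u4-6\xi.$$
Applying Lemma 2 to $Q$ and taking the supremum over $\mathbf y$ gives
$$q+\sqrt{\xi q}+4\xi\ge3\delta+\varrho/8.$$
Since $\sqrt{\xi q}\le\frac\epsilon4q+\frac\xi\epsilon$ and $\frac{5\xi}\epsilon\le\frac34\epsilon\delta$, we get $(1+\frac\epsilon4)q\ge3\delta(1-\frac\epsilon4)+\frac\varrho8$. Therefore
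$$\lambda:=q-3\delta\Big(1-\frac\epsilon2\Big)\ge\frac\varrho{10}\ge0.\tag{10}$$

*The height of the triangle.* Each $t_j$ is at most $2\tau+2\sqrt\xi$, and $\sum_jt_j=2-2q\ge6\tau-2\lambda$. Hence $|t_j-2\tau|\le2\lambda+4\sqrt\xi$ for each $j$. By Lemma 5 and (8), for an absolute constant $C$,
$$h^2=3\delta\Big(1-\frac\epsilon2\Big)F(\mathbf t)+\lambda F(\mathbf t)\ge\Big(1-\frac\epsilon2\Big)\gamma_\tau^2-3C\delta(\lambda+\sqrt\xi)+\lambda.$$
For small $\delta_0$, we have $3C\delta\le\frac12$ and $C\sqrt\xi\le\frac\epsilon2$. Using (8) again,
$$h^2\ge(1-\epsilon)\gamma_\tau^2+\lambda/2.\tag{11}$$

*From the triangle to $S$.* By (10), every point of $\mathrm{conv}\,S$ is within Euclidean distance $\pi\varrho\le10\pi\lambda$ of the triangle. Thus $\gamma(S)\ge\max\{0,h-10\pi\lambda\}$, and
$$\gamma(S)^2\ge h^2-20\pi h\lambda.$$
Since $h\le\eta/3\le\frac1{40\pi}$, the subtracted term is at most $\lambda/2$. Combining this with (11) completes the proof. ∎

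## Appendix B: Proof of Theorem 3 (Lower Bound for Arbitrary Matrices)

### A. Construction of the Model

Let $h=\gamma/5$ and $\eta=h/20000$, and fix a dimension $d\ge26$. Let $\mathcal F$ consist of all triples $(\mathbf u,\mathbf v,\mathbf w)$ of points in the lattice $\frac\eta{\sqrt d}\mathbb Z^d$ that are within distance $\eta$ of $h\mathbf e$, $\mathbf v_0$ and $\mathbf w_0$ respectively, for some unit vector $\mathbf e$ and some orthonormal pair $\mathbf v_0,\mathbf w_0$. A volume comparison gives $|\mathcal F|\le(C/\gamma)^{3d}$.

For each triple, define
$$\mathbf y_t(\phi)=\mathbf u+(t,t^2,\dots,t^d)+\cos\phi\,\mathbf v+\sin\phi\,\mathbf w,\qquad\phi\in[0,2\pi],\ t\in[0,h/2].$$
The parameter $t$ will be used to break ties. We have
$$\|\mathbf u+(t,\dots,t^d)\|\le2h,\qquad\|\mathbf y_t(\phi)\|\ge\tfrac12.\tag{12}$$
The *patch* $P(\phi,t)=\mathbf y_t(\phi)/\|\mathbf y_t(\phi)\|$ is thus Lipschitz with an absolute constant. We need a model with values in $\mathcal S^d$ whose range contains every patch, with a zero appended as the last coordinate. For $d=k$, the sphere model does this for all $\gamma$.

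For a second construction, place at least $(r/4R)^k$ disjoint open balls of radius $R\le r/2$ in $B_2^k(r)$. Scaling and clipping two coordinates gives an $O(1/R)$-Lipschitz map $\Pi$ from $\mathbb R^k$ to the parameter rectangle that is already onto when restricted to $B_2^k(R/2)$. Assign a patch $P_j$ to the ball with center $\mathbf z_j$, and on this ball set
$$G(\mathbf z)=\big(\cos\theta\;P_j(\Pi(\mathbf z-\mathbf z_j)),\ \sin\theta\big),\qquad\theta=\pi\max\Big\{0,\frac{\|\mathbf z-\mathbf z_j\|}R-\frac12\Big\}.$$
Outside the balls, set $G=(\mathbf 0,1)$. This map is $O(1/R)$-Lipschitz, so we may take $R=C'/L$. For large $Lr$, there are enough balls for all of $\mathcal F$ whenever $d\le ck\log(Lr)/\log(1/\gamma)$.

Using whichever construction allows the larger $d$, we obtain $d\ge k$ and $d=\Omega\big(k\frac{\log(Lr/\gamma)}{\log(1/\gamma)}\big)$. With $\delta=\frac13-\tau\le\frac1{12}$, it remains to show that successful decoding forces $\delta m\ge d/16$.

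### B. A Curve That Avoids Many Hyperplanes

Only the first $d$ columns of $\mathbf A$ matter, so we discard the last. Group the nonzero rows into classes of parallel vectors. Suppose that there are $J$ classes, listed by decreasing size, with unit representatives $\mathbf a_1,\dots,\mathbf a_J$. Let $\ell=\min\{J,d-2\}$.

Choose an orthonormal pair $\mathbf v_0,\mathbf w_0$ orthogonal to $\mathbf a_1,\dots,\mathbf a_\ell$, and choose $\mathbf e$ uniformly on the sphere. Round the coordinates of $h\mathbf e,\mathbf v_0,\mathbf w_0$ to adjacent lattice values, independently and without bias. This gives a triple $(\mathbf u,\mathbf v,\mathbf w)\in\mathcal F$. Call class $j$ *cleared* if $j\le\ell$ and
$$|\langle\mathbf a_j,\mathbf u\rangle|>|\langle\mathbf a_j,\mathbf v\rangle|+|\langle\mathbf a_j,\mathbf w\rangle|.$$

The probability that $|\langle\mathbf a_j,\mathbf e\rangle|\le\frac1{100\sqrt d}$ is at most $0.01$. The inner product of $\mathbf a_j$ with each of the three rounding errors has mean absolute value at most $\frac\eta{2\sqrt d}$. So these three absolute values sum to $\frac h{100\sqrt d}$ or more with probability at most $0.01$. Each class $j\le\ell$ is therefore cleared with probability at least $0.98$.

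By a union bound and Markov's inequality, with probability at least $1-0.48-0.04>0$, both of the following hold:

- The first $\min\{J,24\}$ classes are cleared.
- The cleared classes contain at least half of the rows in the first $\ell$ classes.

Fix such a triple. Let $W$ be the number of rows that are zero or cleared. Let $\omega$ be the size of the largest uncleared class, or zero if there is none. Then $W\ge24\omega$. For all small $t$, each of these $W$ rows has constant sign along the curve $\mathbf y_t$.

We next choose $t$. For a nonzero row $\mathbf a$, the polynomial $p_{\mathbf a}(t)=\langle\mathbf a,\mathbf u+(t,\dots,t^d)\rangle$ is nonconstant. Outside its roots, $\langle\mathbf a,\mathbf y_t(\cdot)\rangle$ has at most two zeros on the circle.

If two linearly independent rows $\mathbf a,\mathbf a'$ share a zero, then $(p_{\mathbf a}(t),p_{\mathbf a'}(t))$ lies on a fixed linear image of the unit circle. This image is an ellipse or lies in a line. If this happened for infinitely many $t$, the equation of the ellipse or line would hold for all real $t$. The first is impossible because $p_{\mathbf a}$ is unbounded, and the second contradicts linear independence.

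We can thus fix a small $t>0$ such that each of the remaining $m'=m-W$ rows has at most two zeros, and at most $\omega$ of them vanish at any one angle.

### C. Three Confusable Signals

Let $\nu$ be the measure on the circle that counts these zeros with multiplicity. Spread its atoms over disjoint small arcs and add a uniform measure of mass one. The resulting measure $\nu'$ has positive density and mass at most $2m'+1$. Every closed arc $I$ satisfies $\nu(I)\le\nu'(I)+2\omega$.

Each starting angle determines a division of the circle into three consecutive arcs of equal $\nu'$-mass. Let $U_j$ be the set of starting angles for which the $j$-th arc is longer than $\pi$. These three sets are open and disjoint. By cyclic relabeling, they are either all empty or all nonempty. Since the circle is connected, they cannot cover it.

Hence there are division points $\phi_1,\phi_2,\phi_3$ for which all three arcs have length at most $\pi$. Some convex weights $\lambda_j$ then satisfy $\sum_j\lambda_j(\cos\phi_j,\sin\phi_j)=\mathbf 0$. Put $\mathbf x_j=P(\phi_j,t)$. If a unit vector $\hat{\mathbf x}$ had correlation at least $\gamma$ with all three, then (12) would give
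$$\frac\gamma2\le\Big\langle\hat{\mathbf x},\sum_j\lambda_j\mathbf y_t(\phi_j)\Big\rangle\le2h=\frac{2\gamma}5,$$
which is false. For successful decoding, no $\mathbf b$ can therefore be admissible for all three signals.

A row that separates two of the signals vanishes on the closed arc between them. Their words thus differ pairwise in at most $D=\frac{2m'+1}3+2\omega$ positions. Label the words so that their majority differs from them in $n_1\ge n_2\ge n_3$ positions, and note that $n_1+n_2\le D$. Change $\lfloor(n_1-n_2)/2\rfloor$ positions of the majority to agree with the first word. The resulting word is within $(D+1)/2$ positions of all three. It follows that $\tau m<\frac{m'}3+\omega+1$, so
$$\delta m>\frac W3-\omega-1\ge\frac W4-1.\tag{13}$$

Suppose that $J<d-2$. Then $W\ge m/2$, and (13) with $\delta\le\frac1{12}$ gives $m<24$. All classes are then cleared, so the three signals have the same word, which is a contradiction.

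Therefore $J\ge d-2$ and $W\ge(d-2)/2$. By (13), $\delta m>(d-10)/8\ge d/16$. ∎
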